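\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumpL}{Assumption L}
\newtheorem*{assumpK}{Assumption K}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Op}{\mathrm O_p}
\newcommand{\op}{\mathrm o_p}
\newcommand{\wh}{\widehat}

\title{\Large A short proof of the limit theorem for modified principal
component analysis of cointegrated functional time series}
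\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attractor space of a cointegrated functional time series can be estimated
by functional principal component analysis (FPCA). Seo (2024) found the limit
distribution of this estimator and of a modified version whose limit is mixed
Gaussian. This note proves both results from the law of large numbers and the
central limit theorem for iid variables, by means of one inequality for
projections and one estimate for weighted sums of products. The convergence
holds in Hilbert--Schmidt norm and for the full original range of kernels and
bandwidths. The high-level assumption of convergence to stochastic integrals is
not needed.
\end{abstract}

\section{Introduction}

FPCA is the usual way to separate the stochastic trends of a functional time
series (FTS) from its stationary part. When the trends span a space of finite
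dimension $\varphi$, \citet{CKP} showed that the $\varphi$ leading eigenvectors
of the sample covariance operator recover that space at rate $T$, the sample
size. \citet[Theorem 3.1]{Seo} obtained the limit distribution of the estimated
projection. His main result \citep[Theorem 3.2]{Seo} is that a correction in the
tradition of \citet{PH} and \citet{Harris} makes this limit centered and mixed
Gaussian. \citet{NS} have since extended the first theorem to
error-contaminated data, under mixing and fourth moment conditions. We know of
no other proof of the second.

The original proof draws on a good deal of theory. It assumes convergence of
finite dimensional sample moments to stochastic integrals, invokes the
invariance principle of \citet{BHR}, and passes to norm convergence through the
theory of random operators of \citet{Skorohod}. It then follows individual
eigenvectors, adapts the arguments of \citet{CKP} to get a preliminary rate, and
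appeals to \citet{HKR} for long run covariance estimation and to \citet{Harris}
for the corrected cross moment.

In this note two elementary lemmas take the place of all these inputs. Lemma
\ref{lem:proj} is a deterministic expansion of the leading eigenprojection. It
needs no preliminary rate and no separation among the leading eigenvalues.
Lemma \ref{lem:quad} says that a weighted sum of products of a linear process is
nearly constant when the weight matrix has small Euclidean norm relative to $T$.
With weights on diagonal blocks it yields the stochastic integral and its bias,
directly in norm. With weights on a diagonal band it yields consistency of the
estimators that remove the bias.

The devices behind these lemmas are classical. Lemma \ref{lem:proj} combines a
$\sin\Theta$ argument of the kind used by \citet{DK} with the first order
expansion of a spectral projection \citep{Kato,DPR}; its starting identity is
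close to one in \citet{Seo}. Separating squares of innovations from cross
products is standard for linear processes \citep{PS}. The finite dimensional
stochastic integral limit goes back to \citet{CW}, who used Riemann sums, and to
\citet{Phillips}. Our blocking argument, and its link with kernel estimation, are
in the spirit of \citet{DDa,DDb}; step approximations of quadratic forms in
Hilbert space also appear in \citet{DZ}. What this note adds is their
arrangement into a short and complete proof.

Section \ref{sec:model} describes the model, Section \ref{sec:fpca} states the
theorems, and Section \ref{sec:conc} concludes. Appendix \ref{app:pre} lists the
textbook facts that we use, and Appendix \ref{app:proofs} contains the proofs.

Our notation is as follows. $\HH$ is a real separable Hilbert space, of finite or
infinite dimension, and $x\otimes y$ is the operator
$z\mapsto\langle x,z\rangle y$. The adjoint, Moore--Penrose inverse, operator
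norm and Hilbert--Schmidt norm of $A$ are $A^*$, $A^\dag$, $\|A\|$ and
$\|A\|_\HS$. The Hilbert--Schmidt operators form a separable Hilbert space $\HS$.
For random operators, the symbols $\to_d$, $\Op$ and $\op$ refer to this space.
The \emph{leading projection} of a self-adjoint finite rank operator is the
orthogonal projection onto $\varphi$ orthonormal eigenvectors with the largest
eigenvalues, ties being broken by any measurable rule. Integrals are over
$[0,1]$.

\section{Cointegrated linear processes in Hilbert space}\label{sec:model}

Let $\{\varepsilon_t\}_{t\in\mathbb Z}$ be random elements of $\HH$ and let
$\{\Phi_j\}_{j\ge0}$ be bounded operators, subject to the following conditions.

\begin{assumpL}
$\mathrm{(i)}$ The $\varepsilon_t$ are iid with mean zero,
$\sigma^2=\E\|\varepsilon_t\|^2<\infty$, and positive definite covariance
$C_\varepsilon$. $\mathrm{(ii)}$ $\sum_j j\|\Phi_j\|<\infty$.
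$\mathrm{(iii)}$ $\Phi(1)=\sum_j\Phi_j$ has finite rank $\varphi\ge1$.
\end{assumpL}

Put $\widetilde\Phi_j=-\sum_{k>j}\Phi_k$,
$\zeta_t=\sum_j\Phi_j\varepsilon_{t-j}$ and
$\eta_t=\sum_j\widetilde\Phi_j\varepsilon_{t-j}$. The FTS under study is
\[
X_t=\Phi(1)\sum_{s=1}^t\varepsilon_s+\eta_t,\qquad t\ge0,
\]
so that $\Delta X_t=\zeta_t$. Let $P=P^N$ be the orthogonal projection onto the
attractor space $\HH^N=\ran\Phi(1)$, let $Q=P^S=I-P$, and write
$A^{ij}=P^iAP^j$ for $i,j\in\{N,S\}$. The stationary process
\[
\EE_t=P\Delta X_t+QX_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j},
\qquad \Psi_j=P\Phi_j+Q\widetilde\Phi_j,
\]
has summable coefficients, and we set $c=\sigma\sum_j\|\Psi_j\|$ and
$\Psi=\sum_j\Psi_j$. Its autocovariances and long run covariances are
\begin{equation}\label{eq:cov}
\gamma_s=\E[\EE_t\otimes\EE_{t-s}]=\sum_{i-j=s}\Psi_jC_\varepsilon\Psi_i^*,\qquad
\Gamma=\sum_{s\ge0}\gamma_s,\qquad
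\Omega=\sum_{s\in\mathbb Z}\gamma_s=\Psi C_\varepsilon\Psi^*.
\end{equation}
Since $P\Psi=\Phi(1)$, the block $\Omega^{NN}=\Phi(1)C_\varepsilon\Phi(1)^*$ is
positive definite on $\HH^N$. Finally, $W$ is a Brownian motion in $\HH$ with
covariance $\Omega$, and $W^N=PW$, $W^S=QW$.

\begin{remark}
Assumption L is part of the hypotheses of \citet{Seo}. He also assumes that
$\sum_jj\|\widetilde\Phi_j\|<\infty$ (his Assumption M-(i)), that $\Omega$ is
positive definite on all of $\HH$, and that sample moments converge to
stochastic integrals (his Assumption W). We use none of these three conditions.
\end{remark}

\section{Limit theory for FPCA of cointegrated FTS}\label{sec:fpca}

\subsection{Ordinary FPCA}

Let $\wh P$ be the leading projection of
$\wh C=T^{-1}\sum_{t=1}^TX_t\otimes X_t$, and let $\wh Q=I-\wh P$.

\begin{theorem}\label{thm:1}
Under Assumption L, $T(\wh P-P)\to_d\mathrm F+\mathrm F^*$, where
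\[
\mathrm F=\Big(\int W^N\otimes W^N\,dr\Big)^\dag
\Big(\int dW^S\otimes W^N+\Gamma^{NS}\Big).
\]
\end{theorem}

\subsection{Modified FPCA}

The modification removes the bias $\Gamma^{NS}$ and the correlation between
$W^S$ and $W^N$. It starts from the residuals $Z_t=\wh P\Delta X_t+\wh QX_t$ and
the estimators
\[
\wh\Gamma=\frac1T\sum_{1\le u\le t\le T}\mathrm k\Big(\frac{t-u}h\Big)Z_t\otimes Z_u,
\qquad
\wh\Omega=\frac1T\sum_{t,u=1}^T\mathrm k\Big(\frac{|t-u|}h\Big)Z_t\otimes Z_u .
\]
The conditions on the kernel and the bandwidth are those of \citet{Seo}.

\begin{assumpK}
For some $\kappa>0$, the function $\mathrm k$ is continuous on $[0,\kappa]$ and
vanishes on $(\kappa,\infty)$. Moreover $\mathrm k(0)=1$, $h\to\infty$ and
$h/T\to0$.
\end{assumpK}

Blocks of $\wh\Gamma$ and $\wh\Omega$ are formed with $\wh P$ and $\wh Q$; for
example, $\wh\Omega^{SN}=\wh Q\wh\Omega\wh P$. Define
\[
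\wh L=\wh\Omega^{SN}(\wh\Omega^{NN})^\dag,\qquad
X_t^+=X_t-\wh L\wh P\Delta X_t,\qquad
\wh\Upsilon=\wh\Gamma^{NS}-\wh\Gamma^{NN}(\wh\Omega^{NN})^\dag\wh\Omega^{NS}.
\]
(Seo inverts only the $\varphi$ largest eigenvalues of $\wh\Omega^{NN}$. The two
definitions agree when $\wh\Omega^{NN}$ is positive definite on $\ran\wh P$, and
we show that this has probability tending to one.) The modified estimator
$\wh\Pi$ is the leading projection of
\begin{equation}\label{eq:mod}
\frac1T\sum_{t=1}^TX_t^+\otimes X_t^+-\wh\Upsilon-\wh\Upsilon^* .
\end{equation}

\begin{theorem}\label{thm:2}
Under Assumptions L and K, $T(\wh\Pi-P)\to_d\mathrm G+\mathrm G^*$, where
\[
\mathrm G=\Big(\int W^N\otimes W^N\,dr\Big)^\dag\int dW^{S.N}\otimes W^N,
\qquad W^{S.N}=W^S-\Omega^{SN}(\Omega^{NN})^\dag W^N .
\]
The Brownian motions $W^{S.N}$ and $W^N$ are independent.
\end{theorem}

\begin{remark}\label{rem:mode}
\citet{Seo} writes his conclusions as convergence in probability, in operator
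norm, to an operator with the stated finite dimensional distributions. His proof
reaches this form through a Skorohod-type representation. Our theorems imply it:
on a suitable probability space, carrying a copy of the process for each $T$,
the convergence holds almost surely in Hilbert--Schmidt norm. Some such
representation is unavoidable. Along a single innovation sequence,
$T(\wh\Pi-P)$ does not converge in probability unless $W^{S.N}=0$. Both claims
are verified at the end of Appendix \ref{app:proofs}.
\end{remark}

\section{Concluding remarks}\label{sec:conc}

Both estimators are leading projections of an operator $TA_T+V$. Here $A_T$ is
the normalized sample covariance of the trends, and $V$ is bounded in
probability. To first order only the block $PVQ$ matters, so the effect of the
modification can be read off from that block. The same reasoning applies to any
other self-adjoint finite rank correction that is bounded in probability. As in
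the two original theorems, $\varphi$ is taken as known and there are no
deterministic terms. We have not revisited the tests or the detrended versions
in \citet{Seo}.

\appendix

\section{Preliminaries}\label{app:pre}

\subsection{Standard facts}

Besides the continuous mapping, portmanteau and Slutsky theorems, we use the
following.
\begin{itemize}
\item[(F1)] Let $Y_t$ be iid with mean zero in a separable Hilbert space. If
$\E\|Y_1\|<\infty$, then $T^{-1}\sum_{t\le T}Y_t\to0$ almost surely, and hence in
$L^1$ by uniform integrability. If $\E\|Y_1\|^2<\infty$, then
$T^{-1/2}\sum_{t\le T}Y_t$ converges in distribution to the centered Gaussian law
with the covariance of $Y_1$ \citep[Chapter 2]{Bosq}.
\item[(F2)] In a separable normed space, suppose that $Y_{T,m}\to_dY^{(m)}$ as
$T\to\infty$ for each $m$, that $Y^{(m)}\to_dY$, and that
$\lim_m\limsup_T\E\|Y_T-Y_{T,m}\|=0$. Then $Y_T\to_dY$
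\citep[Theorem 3.2]{Billingsley}.
\item[(F3)] The It\^o integral $\int dW\otimes W^N$ is the mean square limit in
$\HS$ of its left endpoint Riemann sums, by the It\^o isometry
\citep[Chapter 4]{DPZ}.
\end{itemize}

\subsection{Sample moments}

For $x=(x_1,\dots,x_T)$ and $y=(y_1,\dots,y_T)$ in $\HH^T$ and a real $T\times T$
matrix $a$ with transpose $a'$, put
\[
[x,y]=\frac1T\sum_tx_t\otimes y_t,\qquad |x|^2=\sum_t\|x_t\|^2,\qquad
(ay)_t=\sum_ua_{tu}y_u,\qquad |a|^2=\sum_{t,u}a_{tu}^2 .
\]
Operators on $\HH$ act on sequences term by term. Then
$[Ax,By]=B[x,y]A^*$ and $[x,ay]=[a'x,y]$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|[x,y]\|_\HS\le|x|\,|y|/T,\qquad |ay|\le|a|\,|y| .
\end{equation}
For nonrandom $a$, the variable
$(a\EE)_t=\sum_j\Psi_j\sum_ua_{tu}\varepsilon_{u-j}$ has $L^2$ norm at most
$c(\sum_ua_{tu}^2)^{1/2}$, by the triangle inequality in $j$. Hence
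\begin{equation}\label{eq:lin}
\E|a\EE|^2\le c^2|a|^2 .
\end{equation}
With $S_n=\sum_{t=1}^n\EE_t$, the observations split as
\[
X_t=U_t+Q\EE_t,\qquad U_t=PX_t=P\eta_0+PS_t .
\]
By stationarity, $|\EE|$ and $|\zeta|$ are $\Op(T^{1/2})$. By \eqref{eq:lin} with
$a_{tu}=1\{u\le t\}$, the $L^2$ norm of $|U|$ is at most $cT+\mathrm O(T^{1/2})$.
Thus $|U|$ and $|X|$ are $\Op(T)$.

\section{Mathematical proofs}\label{app:proofs}

\subsection{Preliminary results}

Assumption L is in force throughout. The first lemma is deterministic.

\begin{lemma}\label{lem:proj}
Let $A$ and $V$ be self-adjoint and of finite rank, with $A=PAP$ positive
definite on $\HH^N$. Let $\Pi$ be the leading projection of $M=TA+V$, and let
$\rho=\|A^\dag\|_\HS\|V\|$. Then
\[
\big\|T(\Pi-P)-A^\dag VQ-QVA^\dag\big\|_\HS\le18\rho^2/T .
\]
\end{lemma}

\begin{proof}
Put $\Pi^\perp=I-\Pi$ and $D=\Pi-P$. No eigenvalue of $M$ is below $-\|V\|$,
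since $A\ge0$. At most $\varphi$ eigenvalues exceed $\|V\|$, since every subspace
of dimension $\varphi+1$ contains a unit vector $x$ with $Px=0$, and then
$\langle Mx,x\rangle=\langle Vx,x\rangle$. Hence $\|M\Pi^\perp\|\le\|V\|$.

Multiply $TA=M-V$ by $A^\dag$ on the left and by $\Pi^\perp$ on the right. As
$A^\dag A=P$ and $P\Pi^\perp=-PD$, this gives
\begin{equation}\label{eq:key}
TPD=A^\dag V\Pi^\perp-A^\dag M\Pi^\perp .
\end{equation}
So $\|PD\|_\HS\le2\rho/T$. Both projections have rank $\varphi$, and therefore
\[
\|D\|_\HS^2=2\varphi-2\tr(P\Pi)=2\|P\Pi^\perp\|_\HS^2\le8\rho^2/T^2 .
\]
Now return to \eqref{eq:key}. In the first term, $\Pi^\perp=Q-D$. In the second,
$A^\dag M\Pi^\perp=A^\dag P\Pi^\perp M\Pi^\perp$, because $A^\dag=A^\dag P$ and
$M$ commutes with $\Pi^\perp$. Thus
\[
\|TPD-A^\dag VQ\|_\HS=\|-A^\dag VD+A^\dag(PD)M\Pi^\perp\|_\HS\le5\rho^2/T .
\]
Finally, $(P+D)^2=P+D$ means that $D=PD+(PD)^*+D^2$. The total error is
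therefore at most $(5+5+8)\rho^2/T$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $a=a(T)$ be nonrandom $T\times T$ matrices with uniformly bounded entries,
and put $a_{tu}=0$ for $u\notin\{1,\dots,T\}$. Suppose that for each
$s\in\mathbb Z$ there is a number $\alpha_s$ with
$T^{-1}\sum_{t=1}^T|a_{t,t-s}-\alpha_s|\to0$. Then
\[
\limsup_T\,\E\Big\|[\EE,a\EE]-\sum_s\alpha_s\gamma_s\Big\|_\HS
\le2c^2\limsup_T\frac{|a|}T .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, the difference inside the norm equals
$\sum_{i,j}\Psi_j(d_{ij}+f_{ij})\Psi_i^*$, where
\[
d_{ij}=\frac1T\sum_ta_{t,t-i+j}\,\varepsilon_{t-i}\otimes\varepsilon_{t-i}
-\alpha_{i-j}C_\varepsilon,\qquad
f_{ij}=\frac1T\sum_{t,u:\,t-i\ne u-j}a_{tu}\,\varepsilon_{t-i}\otimes\varepsilon_{u-j}.
\]
Replacing the weights in $d_{ij}$ by $\alpha_{i-j}$ changes it by $\mathrm o(1)$ in
$L^1$. So $\E\|d_{ij}\|_\HS\to0$ by the law of large numbers (F1) in $\HS$. These
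expectations are bounded uniformly in $i,j,T$, and dominated convergence gives
$\sum_{i,j}\|\Psi_i\|\|\Psi_j\|\,\E\|d_{ij}\|_\HS\to0$.

The products $\varepsilon_p\otimes\varepsilon_q$ with $p>q$ have norm $\sigma^2$ in
$L^2(\HS)$. They are orthogonal there: for two different such pairs, some index
occurs only once in
$\langle\varepsilon_p,\varepsilon_{p'}\rangle\langle\varepsilon_q,\varepsilon_{q'}\rangle$,
which therefore has mean zero. The same holds for the products with $p<q$. Hence
$\E\|f_{ij}\|_\HS\le2\sigma^2|a|/T$, and we sum this bound against
$\|\Psi_i\|\|\Psi_j\|$.
\end{proof}

We apply Lemma \ref{lem:quad} first to blocks and then to bands. Write
\[
A_T=T^{-1}[U,U],\qquad B_T=[\EE,U],\qquad
\mathcal A=\int W^N\otimes W^N\,dr,\qquad \mathcal B=\int dW\otimes W^N .
\]

\begin{lemma}\label{lem:mom}
With probability tending to one, $A_T$ is positive definite on $\HH^N$. Moreover,
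$(A_T^\dag,\,B_T-P\Gamma)\to_d(\mathcal A^\dag,\mathcal B)$.
\end{lemma}

\begin{proof}
Fix $m$ and cut $\{1,\dots,T\}$ into the blocks $(n_{l-1},n_l]$, $1\le l\le m$,
where $n_l=\lfloor lT/m\rfloor$. Freeze the trend on each block by setting
$\bar U_t=PS_{n_{l-1}}$ for $t\in(n_{l-1},n_l]$, and let
$A_{T,m}=T^{-1}[\bar U,\bar U]$ and $B_{T,m}=[\EE,\bar U]$. In terms of
$w_l=T^{-1/2}S_{n_l}$,
\[
A_{T,m}=\sum_{l=1}^m\frac{n_l-n_{l-1}}T\,Pw_{l-1}\otimes Pw_{l-1},\qquad
B_{T,m}=\sum_{l=1}^m(w_l-w_{l-1})\otimes Pw_{l-1}.
\]
For $n\le T$, the difference
$S_n-\Psi\sum_{t=1}^n\varepsilon_t=\sum_j\Psi_j\sum_{t=1}^n(\varepsilon_{t-j}-\varepsilon_t)$
has $L^2$ norm at most
$\sigma\sum_j\|\Psi_j\|\sqrt{2\min(j,T)}=\mathrm o(T^{1/2})$; this is the usual
reduction to iid sums \citep[cf.][]{MPU}. The central limit theorem (F1), applied
on the $m$ disjoint blocks, now gives $(w_l)_{l\le m}\to_d(W(l/m))_{l\le m}$. So
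$(A_{T,m},B_{T,m})$ converges in distribution to the pair of left Riemann sums for
$(\mathcal A,\mathcal B)$ with mesh $1/m$. As $m\to\infty$, that pair converges in
probability to $(\mathcal A,\mathcal B)$, by continuity of $W$ and (F3).

To bound the error of freezing, let $a_{tu}=1$ if $u\le t$ and $u,t$ lie in the
same block, and let $a_{tu}=0$ otherwise. Then
\[
U_t-\bar U_t=P(a\EE)_t+P\eta_0,\qquad
B_T-B_{T,m}=P[\EE,a\EE]+T^{-1}S_T\otimes P\eta_0 .
\]
The last term tends to zero in $L^1$, because $\E\|S_T\|^2\le c^2T$. We have
$|a|^2\le T(T/m+1)$, and for $s\ge0$ the entry $a_{t,t-s}$ equals one for all but
at most $ms$ values of $t$. Lemma \ref{lem:quad} with $\alpha_s=1\{s\ge0\}$ gives
\[
\limsup_T\E\|B_T-P\Gamma-B_{T,m}\|_\HS\le2c^2/\sqrt m .
\]
Also $\|A_T-A_{T,m}\|_\HS\le T^{-2}|U-\bar U|\,(|U|+|\bar U|)$ by \eqref{eq:cs}.
By \eqref{eq:lin}, the last two factors have $L^2$ norms at most
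$c|a|+\mathrm O(T^{1/2})$ and $2cT+\mathrm O(T^{1/2})$. Hence
\[
\limsup_T\E\|A_T-A_{T,m}\|_\HS\le2c^2/\sqrt m ,
\]
and (F2) yields $(A_T,B_T-P\Gamma)\to_d(\mathcal A,\mathcal B)$.

If $\langle\mathcal Ax,x\rangle=0$, then $x$ is orthogonal to the whole path of
$W^N$. Almost surely this path spans $\HH^N$, because its increments over
$\varphi$ disjoint intervals are independent nondegenerate Gaussian vectors in
$\HH^N$. So $\mathcal A$ is almost surely positive definite on $\HH^N$. Such
operators form an open set of self-adjoint operators on $\HH^N$, on which
inversion is continuous. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:lrv}
If Assumption K holds and $\wh P-P=\Op(T^{-1})$, then $\wh\Gamma=\Gamma+\op(1)$
and $\wh\Omega=\Omega+\op(1)$.
\end{lemma}

\begin{proof}
We have $\wh\Gamma=[Z,aZ]$ for $a_{tu}=\mathrm k(|t-u|/h)1\{u\le t\}$, and
$\wh\Omega=[Z,aZ]$ for $a_{tu}=\mathrm k(|t-u|/h)$. In both cases the entries are
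bounded and $|a|^2=\mathrm O(Th)=\mathrm o(T^2)$. Since $\mathrm k(|s|/h)\to1$ for
fixed $s$, Lemma \ref{lem:quad} applies with $\alpha_s=1\{s\ge0\}$ and
$\alpha_s=1$, respectively. It shows that $[\EE,a\EE]$ tends in $L^1$ to $\Gamma$
in the first case and to $\Omega$ in the second.

The residual error $R=Z-\EE=(\wh P-P)(\zeta-X)$ satisfies $|R|=\Op(1)$. Since
\[
[Z,aZ]-[\EE,a\EE]=[R,a\EE]+[a'\EE,R]+[R,aR],
\]
\eqref{eq:cs} and \eqref{eq:lin} bound the Hilbert--Schmidt norm of this
difference by
\[
T^{-1}|R|\,\big(|a\EE|+|a'\EE|+|a|\,|R|\big)=\Op(|a|/T)=\op(1).\qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

Let $V=\Op(1)$ be self-adjoint and of finite rank. By Lemmas \ref{lem:proj} and
\ref{lem:mom}, the leading projection $\Pi$ of $TA_T+V$ satisfies
\begin{equation}\label{eq:exp}
T(\Pi-P)=A_T^\dag PVQ+(A_T^\dag PVQ)^*+\Op(T^{-1}).
\end{equation}
For each theorem it remains to check that $V=\Op(1)$ and to compute $PVQ$.

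\begin{proof}[\normalfont\textbf{Proof of Theorem \ref{thm:1}}]
Since $X=U+Q\EE$, we have $\wh C=TA_T+V$ with
\[
V=B_TQ+QB_T^*+Q[\EE,\EE]Q=\Op(1),\qquad PVQ=B_TQ .
\]
By Lemma \ref{lem:mom},
$A_T^\dag B_TQ\to_d\mathcal A^\dag(\mathcal B+P\Gamma)Q=\mathrm F$. Now apply
\eqref{eq:exp}.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem \ref{thm:2}}]
Put $L=\Omega^{SN}(\Omega^{NN})^\dag$ and $\Theta=Q-L$. Then $L=QLP$,
$\Theta=Q\Theta$ and $W^{S.N}=\Theta W$. The jointly Gaussian processes $W^{S.N}$
and $W^N$ are independent, because $\Theta\Omega P=\Omega^{SN}-L\Omega^{NN}=0$.

By Theorem \ref{thm:1}, $D=\wh P-P$ is $\Op(T^{-1})$, so Lemma \ref{lem:lrv}
applies. Thus $\wh\Omega^{NN}+\wh Q=\Omega^{NN}+Q+\op(1)$, and $\Omega^{NN}+Q$ is
bounded below by a positive multiple of $I$. With probability tending to one,
$\wh\Omega^{NN}$ is therefore positive definite on $\ran\wh P$, and
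$(\wh\Omega^{NN})^\dag=(\wh\Omega^{NN}+\wh Q)^{-1}-\wh Q$. Continuity of inversion
gives
\begin{equation}\label{eq:plug}
\wh L=L+\op(1),\qquad
\wh\Upsilon=\wh P\wh\Gamma(\wh Q-\wh L)^*=P\Gamma\Theta^*+\op(1).
\end{equation}

Since $\wh P\Delta X_t=P\EE_t+D\zeta_t$, we can write
\[
X^+=U+e,\qquad e=(Q-\wh LP)\EE-\wh LD\zeta .
\]
The operator \eqref{eq:mod} is then $TA_T+V$ with
\[
V=[e,U]+[U,e]+[e,e]-\wh\Upsilon-\wh\Upsilon^* .
\]
By \eqref{eq:cs}, $[\zeta,U]=\Op(T^{1/2})$. Hence
\[
[U,e]^*=[e,U]=B_T(Q-\wh LP)^*-[\zeta,U](\wh LD)^*=B_T\Theta^*+\op(1).
\]
Next, $|e|=\Op(T^{1/2})$, while $|Pe|=\op(T^{1/2})$ because $P\wh L=\op(1)$. So
$[e,e]=\Op(1)$ and $P[e,e]=[e,Pe]=\op(1)$. Together with \eqref{eq:plug}, these
estimates show that $V=\Op(1)$. They also identify $PVQ$: we have $[U,e]Q=0$,
$\wh\Upsilon^*Q=\op(1)$ and $\Theta^*Q=\Theta^*$, so
\[
PVQ=(B_T-P\Gamma)\Theta^*+\op(1).
\]
By Lemma \ref{lem:mom},
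$A_T^\dag PVQ\to_d\mathcal A^\dag\mathcal B\Theta^*=\mathrm G$, and \eqref{eq:exp}
completes the proof.
\end{proof}

\paragraph{Details for Remark \ref{rem:mode}.}
Let $Y_T=T(\wh\Pi-P)$. The pair $((\varepsilon_t/T)_{t\in\mathbb Z},Y_T)$ converges
in distribution to $(0,\mathrm G+\mathrm G^*)$ in the separable metrizable space
$\HH^{\mathbb Z}\times\HS$. By Skorohod's theorem
\citep[Theorem 6.7]{Billingsley}, there are pairs with the same laws, on one
probability space, that converge almost surely to some $(0,Y)$. Multiplying the
first coordinate by $T$ gives a copy of the innovations, and the second
coordinate is almost surely the statistic computed from that copy. The operator
$PYQ$ has the law of $\mathrm G$, and $Y=PYQ+(PYQ)^*$ almost surely. This proves
the first claim; Theorem \ref{thm:1} is treated in the same way.

Now keep one innovation sequence. Up to $\op(1)$, the vectors $w_l$ in the proof
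of Lemma \ref{lem:mom} depend only on $\varepsilon_1,\dots,\varepsilon_T$ at sample
size $T$, and only on $\varepsilon_{T+1},\varepsilon_{T+2},\dots$ at sample size
$T^2$. Running the proofs for the two sample sizes together shows that
$(Y_T,Y_{T^2})$ converges in distribution to two independent copies of
$\mathrm G+\mathrm G^*$. If $Y_T$ converged in probability, the two copies would
be equal, and so $\mathrm G$ would be constant. But given $W^N$, the operator
$\mathrm G$ is Gaussian, with nonzero covariance unless $W^{S.N}=0$.

\end{document}
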